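# Mixing Is the Only Average of Multivariate Probability Measures That Preserves the Lorenz Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Principal component analysis of Lorenz curves rests on a transformation into a linear space, where curves are averaged and then mapped back. For one attribute, several such averages preserve Lorenz dominance. The perspective transformation of Aletti and Bongiorno yields one of them, and identifies all Lorenz curves, with or without structural zeros, with a convex cone. This paper shows that this freedom is confined to dimension one. For two or more attributes, every continuous rule that combines $n$ probability measures, returns the common input when they coincide, and preserves the multivariate Lorenz (convex) order is a mixture with fixed weights. No linearity, symmetry or metric structure is assumed. Consequently, the only continuous embeddings with convex range whose means preserve dominance are affine, and the only continuous isomorphisms of the order come from projective maps of the sample space. The result is illustrated on optimal transport averages and on the pooling of statistical experiments.

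**Keywords.** Lorenz order, convex order, perspective transformation, Hilbert embedding, distributional data, Blackwell order

## 1 Introduction

Consider a vector of $d$ non-negative attributes, each divided by its mean and each allowed to have structural zeros. Given two laws $\mu,\nu$ of such vectors, write $\mu\preceq\nu$ if $\nu$ can be obtained from $\mu$ by mean-preserving spreads. For $d=1$ this is Lorenz dominance. For $d\ge2$ it is the multivariate Lorenz order going back to Kolm (1977), also known as the convex or dilation order.

A principal component analysis of a sample of laws starts from their mean. In the transformation approach (Petersen and Müller, 2016; Bongiorno and Goia, 2019; Aletti and Bongiorno, 2026), the laws are embedded in a Hilbert space, averaged there and mapped back. To be read in terms of inequality, this mean should meet a minimal requirement: if every population in the sample becomes more unequal, so does the mean.

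For $d=1$ the requirement leaves a wide choice. One may mix the laws, average their Lorenz curves, or average the concave profiles given by the perspective transformation of Aletti and Bongiorno (2026). The last option is attractive because the profiles fill a whole cone. It is natural to look for a multivariate counterpart. Candidates include vector quantiles (Hallin and Mordant, 2022), linearized optimal transport (Wang et al., 2013; Gachon et al., 2026) and Wasserstein barycenters (Agueh and Carlier, 2011).

This paper proves that no counterpart exists. For $d\ge2$, mixing is the only continuous average that preserves the order (Theorem 2). This determines all continuous embeddings with convex range whose means preserve dominance (Theorem 3), and all continuous isomorphisms of the order (Theorem 4).

The closest earlier results exclude particular averages or assume a particular functional form. The convex order is not a lattice for $d\ge2$ (Müller and Scarsini, 2006; see also Bertschinger and Rauh, 2014), which excludes suprema and infima. The Wasserstein mean of covariance matrices is not monotone (Bhatia et al., 2019). McConway (1981) characterizes mixtures among rules for which the pooled probability of an event depends only on the individual probabilities of that event, and Genest (1992) characterizes quantile averaging on the line. Here nothing of that kind is assumed. The role of projective maps as order isomorphisms of convex functions is due to Artstein-Avidan, Florentin and Milman (2012).

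Two ingredients of the proof are familiar. Localizing a spread by convex functions that are affine along it is the idea behind convex pavings (De March and Touzi, 2019). The four-point measure in (2) below is a projective form of the transfer of Epstein and Tanny (1980).

Section 2 fixes the setting and Section 3 states the main result. Section 4 derives the consequences for embeddings, and Section 5 gives applications. Appendix A.1 collects the geometry of spreads, and Appendix A.2 contains the proofs.

## 2 Preliminaries on the Lorenz Order

Let $K\subset\mathbb R^d$ be the orthant $[0,\infty)^d$, the whole space, or a $d$-dimensional simplex, and fix $c$ in its interior. Denote by $\mathcal M=\mathcal M(K,c)$ the set of probability measures on $K$ with mean $c$, endowed with the Wasserstein distance $W_1$. Relative inequality corresponds to the orthant with $c=(1,\dots,1)$. Mass on the boundary, and hence any pattern of structural zeros, is allowed.

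**Definition 1.** Write $\mu\preceq\nu$ if $\int f\,d\mu\le\int f\,d\nu$ for every convex $f:\mathbb R^d\to\mathbb R$.

By Strassen (1965), this holds if and only if there are $X\sim\mu$ and $Y\sim\nu$ with $\mathbb E[Y\mid X]=X$. The same notation is used for compactly supported finite signed measures. The symbol $\le$ between measures denotes ordinary setwise domination.

If $\Delta\subset K$ is a simplex with $c$ in its interior, let $\omega_\Delta$ be the unique law with mean $c$ on its vertices. A law $\mu\in\mathcal M$ is supported in $\Delta$ if and only if
$$\delta_c\preceq\mu\preceq\omega_\Delta. \tag{1}$$
Laws with finite support in the interior of $K$ are dense in $\mathcal M$. Any two of them lie in a common simplex contained in $K$.

An *averaging rule* is a map $T:\mathcal M^n\to\mathcal M$, with $n\ge2$. Consider the following assumptions.

**(A-1)** $T(\mu,\dots,\mu)=\mu$ for every $\mu$.

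**(A-2)** If $\mu_i\preceq\nu_i$ for every $i$, then $T(\mu_1,\dots,\mu_n)\preceq T(\nu_1,\dots,\nu_n)$.

**(A-3)** $T$ is continuous.

## 3 About Averaging Rules

### 3.1 One attribute: the perspective $\varphi$

Let $d=1$, $K=[0,\infty)$ and $c=1$. Aletti and Bongiorno (2026) apply the map
$$\varphi(p,y)=\Big(\frac{y}{y-p+1},\ \frac{p-y}{y-p+1}\Big)$$
to smooth zero-inflated Lorenz curves and obtain concave profiles $\ell$. Applied to the region between the curve and the diagonal, their construction needs no regularity.

**Proposition 1.** *The map $\mu\mapsto\ell_\mu$ is a homeomorphism from $\mathcal M$ onto the cone of continuous concave functions $\ell\ge0$ on $[0,1]$ with $\ell(1)=0$, endowed with the $L^2$ distance. Moreover, $\mu\preceq\nu$ if and only if $\ell_\mu\le\ell_\nu$. Hence averaging the profiles defines a rule satisfying (A-1)–(A-3), and this rule is not a mixture.*

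### 3.2 Several attributes

**Theorem 2.** *Let $d\ge2$. A rule $T$ satisfies (A-1)–(A-3) if and only if there are constants $w_i\ge0$, with $\sum_iw_i=1$, such that*
$$T(\mu_1,\dots,\mu_n)=\sum_{i=1}^nw_i\mu_i\qquad\text{for all }\mu_1,\dots,\mu_n\in\mathcal M.$$

The mechanism appears in a convex quadrilateral. Spreading mass along two opposite sides and merging it along the other two leaves the corners unchanged, and only moves mass among four points, one on each side. The same move is produced by many quadrilaterals through those four points. Monotonicity confines the change in the average to the boundary of each quadrilateral, and therefore to the four points. This gives linearity for small perturbations. Three inductions then carry it to all pairs of laws.

**Remark 1.** No assumption can be dropped. The law of the mean of independent draws satisfies (A-2) and (A-3) only. The rule in Section 5.1 based on transport maps satisfies (A-1) and (A-3) only. On a simplex, the rule that returns $\omega_K$ when some input equals $\omega_K$, and the uniform mixture otherwise, satisfies (A-1) and (A-2) only.

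**Remark 2.** The theorem concerns rules defined on all of $\mathcal M$. On small subclasses other monotone means exist, such as the means of Kubo and Ando (1980) for centred Gaussian laws. Theorem 2 shows that the non-trivial ones have no extension satisfying (A-1)–(A-3). Nothing is claimed about the weaker zonoid order of Koshevoy and Mosler (1996).

## 4 Embeddings and Modes of Variation

Let $V$ be a normed space, for instance a Hilbert space, and let $\Psi:\mathcal M\to V$ be continuous and injective. Means computed in $V$ can be mapped back when the range of $\Psi$ is convex. In that case set
$$T_\Psi(\mu,\nu)=\Psi^{-1}\big(\tfrac12\Psi\mu+\tfrac12\Psi\nu\big).$$

**Theorem 3.** *Let $d\ge2$ and let $\Psi$ have convex range. Then $T_\Psi$ satisfies (A-2) if and only if $\Psi$ is affine with respect to mixtures. In that case there is $k:K\to V$ such that $\Psi\mu=\int k\,d\mu$ for every finitely supported $\mu\in\mathcal M$, and the range of $\Psi$ contains no half-line.*

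Thus the admissible embeddings are of kernel mean type. For each of them, every non-constant mode of variation leaves the set of valid laws, in both directions, once its amplitude is large enough. In particular, the cone of Proposition 1 has no multivariate analogue.

For $d=1$, the maps $\ell\mapsto t\ell$, $t>0$, form a continuous group of automorphisms of the Lorenz order. These symmetries also disappear.

**Theorem 4.** *Let $d\ge2$, and let $K'\subset\mathbb R^{d'}$ be closed and convex with $c'$ in its interior. Let $\Theta:\mathcal M(K,c)\to\mathcal M(K',c')$ be a continuous bijection such that $\mu\preceq\nu$ if and only if $\Theta\mu\preceq\Theta\nu$. Then $d'=d$, and there is an invertible matrix $A$ with $A(1,c)=(1,c')$ such that*
$$A(1,x)=a(x)\,(1,\phi(x)),\qquad \Theta\mu=\phi_\#(a\mu),$$
*where $a>0$ on $K$ and $\phi$ is a projective bijection from $K$ onto $K'$. In particular, on the orthant with unit means, the only continuous automorphisms are the permutations of the attributes.*

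## 5 Applications

### 5.1 Averages based on optimal transport

Let $K$ be a simplex with $d\ge2$. Let $G_\mu$ be the optimal map onto $\mu$ from a fixed, compactly supported, absolutely continuous reference law. The law of $(G_\mu+G_\nu)/2$ satisfies (A-1), and it satisfies (A-3) by stability of optimal maps. It is not a mixture, since it sends $(\delta_c,\nu)$ to the law $\nu$ contracted by one half. By Theorem 2 it violates dominance, whatever the reference law.

The quadrilateral also gives an explicit violation for Wasserstein barycenters. Let $\kappa$ put mass $1/8$ on each of $(\pm4,0)$ and $(0,\pm2)$, let $\rho$ be uniform on the four points $(\pm2,\pm1)$, and set
$$\mu=\kappa+\tfrac14\big(\delta_{(2,1)}+\delta_{(-2,-1)}\big),\qquad \nu=\kappa+\tfrac14\big(\delta_{(2,-1)}+\delta_{(-2,1)}\big).$$
Spreading two atoms of $\rho$ to the corners shows that $\rho\preceq\mu$ and $\rho\preceq\nu$. The unique optimal plan fixes $\kappa$ and sends each remaining atom of $\mu$ to the nearest atom of $\nu$. Hence the barycenter is $\beta=\kappa+\frac14(\delta_{(2,0)}+\delta_{(-2,0)})$.

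The convex function $|x_1|/4+|x_2|/2$ has integral $1$ under $\rho$ and $3/4$ under $\beta$. Both populations are more unequal than $\rho$, but their barycenter is not. The map $x\mapsto(1,1)+x/4$ turns these into zero-inflated laws with unit means.

### 5.2 Pooling statistical experiments

Fix a prior $c$ with full support on $d+1$ states. By Blackwell (1953), experiments are represented by the laws of their posteriors, which form $\mathcal M(K,c)$ for a simplex $K$, and informativeness is the order $\preceq$. Theorem 2 then reads as follows.

**Corollary 5.** *With at least three states, there is only one kind of continuous rule that combines experiments, reproduces a common input and is monotone in informativeness: select one experiment with fixed probabilities, disclose the choice and perform it.*

With two states this fails, as averaging the quantile functions of the posteriors shows.

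## A Appendix

### A.1 Useful properties of spreads

Fix a simplex $\Delta$ with $c$ in its interior. For $v=(w,wx)\in\mathbb R^{d+1}$ with $w>0$ and $x\in\Delta$, put $[v]=w\delta_x$ and call $x$ the *base point* of $v$. Thus $\int(1,x)\,d[v]=v$. Let $\Omega$ be the open convex cone of the vectors whose base point is interior to $\Delta$. Vectors are linearly independent exactly when their base points are affinely independent.

If $u,v$ have distinct base points, the measure
$$\tau(u,v)=[u]+[v]-[u+v]$$
is called a *spread* along the segment joining them. Subtracting it is called a *merge*. Every spread satisfies $\tau\succeq0$.

A signed measure is *null* if its mass and first moment vanish. A null measure supported on a single point is zero. The relation $\preceq$ is antisymmetric, because differences of convex functions are dense among continuous functions on compact sets. All quadrilaterals below are planar and strictly convex.

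**Lemma 6.** *Let $I_1,\dots,I_r$ be one of the following:*

*(a) a single segment;*

*(b) two disjoint segments, or two non-collinear segments with a common endpoint;*

*(c) the four sides of a quadrilateral.*

*Let $\tau$ be a non-negative combination of spreads along them, and let $0\preceq\zeta\preceq\tau$. Then $\int F\,d\zeta=0$ for every convex $F$ that is affine on each $I_i$, and $\zeta$ is supported on $\bigcup_iI_i$.*

*Proof.* The first assertion follows from $\int F\,d\tau=0$.

Fix $z\notin\bigcup_iI_i$. It suffices to find such an $F$ that equals $|x|^2$ plus an affine function near $z$. Indeed, for every smooth $\chi$ supported close to $z$ and all small $\varepsilon$, the function $F+\varepsilon\chi$ is then convex and affine on each $I_i$. Hence $\int\chi\,d\zeta=0$.

If $z$ is outside the convex hull of the segments, choose a closed ball $B(o,R)$ containing the hull but not $z$, and take $F=(|x-o|^2-R^2)_+$. This settles (a).

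In case (b), choose an affine $g$ that is negative on $I_1\setminus I_2$, positive on $I_2\setminus I_1$, and non-zero at $z$. By symmetry assume $g(z)<0$. Let $F_0$ be the function just constructed for $I_1$ alone, and put $F=\max(F_0,Cg)$. For large $C$, one has $F=0$ on $I_1$, $F=Cg$ on $I_2$, and $F=F_0$ near $z$.

In case (c), let $g_i$ be affine, zero on $I_i$ and negative on the rest of the quadrilateral. For $z$ inside the quadrilateral, take
$$F=\max\big(|x-z|^2-R^2,\ Cg_1,\dots,Cg_4\big).$$
Choose $R$ so large that the first term is negative on the sides, and then $C$ so large that the first term is the maximum near $z$. Then $F=0$ on the sides. ∎

**Lemma 7.** *For $i=1,\dots,4$, let $\zeta_i$ be a null measure on the side $I_i$ of a quadrilateral. If $\sum_i\zeta_i\succeq0$, then $\zeta_i\succeq0$ for every $i$.*

*Proof.* Take $i=1$ and a convex $f$. After subtracting an affine function, assume that $f$ vanishes at the endpoints of $I_1$. With $g_j$ as above, put
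$$F=\max(f+Cg_1,\ Cg_2,\ Cg_3,\ Cg_4).$$
The function $f$ is Lipschitz on the quadrilateral, and each $g_j$ decreases linearly along the two sides adjacent to $I_j$. So, for large $C$, one has $F=f$ on $I_1$ and $F=0$ on the other sides. Therefore $\int f\,d\zeta_1=\int F\,d\sum_i\zeta_i\ge0$. ∎

### A.2 Proofs

**Proof of Proposition 1.** Associate with $\mu$ the region $Z_\mu=\{(p,y):0\le p\le1,\ L_\mu(p)\le y\le p\}$, where $L_\mu$ is its Lorenz curve. These regions are exactly the compact convex subsets of the triangle $0\le y\le p\le1$ that contain the diagonal and meet the side $p=1$ only at $(1,1)$. Classically, $\mu\preceq\nu$ means $Z_\mu\subset Z_\nu$, and $W_1$ convergence means Hausdorff convergence of the regions.

The map $\varphi$ is a segment-preserving homeomorphism from the triangle without $(1,0)$ onto $[0,1]\times[0,\infty)$. It sends the diagonal to the base and the side $p=1$ to $x=1$ (Aletti and Bongiorno, 2026, Appendix A.1). The sets $\varphi(Z_\mu)$ are therefore exactly the subgraphs of the stated functions. Inclusion is preserved, and for these subgraphs Hausdorff convergence is equivalent to $L^2$ convergence.

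Finally, $\ell_\mu(0)=\pi/(1-\pi)$, where $\pi=\mu(\{0\})$. Averaging with $\delta_1$ halves these odds, whereas mixing multiplies $\pi$ by a constant. ∎

The core of Theorem 2 is the following statement. Signed values are allowed because they are needed in the induction on $n$.

**Proposition 8.** *Let $d\ge2$ and $K=\Delta$. Let $m$ assign to each pair in $\mathcal M^2$ a finite signed measure on $\Delta$. Assume that $m(\mu,\mu)=\mu$, that $m$ is monotone for $\preceq$, and that $\int f\,dm$ is continuous on $\mathcal M^2$ for every continuous $f$. Then $m(\mu,\nu)=(1-\theta)\mu+\theta\nu$ for a constant $\theta\in[0,1]$.*

*Proof.* By (1), every value of $m$ has mass one and mean $c$. Denote by $\gamma^\pm(\rho;u,v)$ the number $\gamma$, when it exists, such that
$$m\big(\rho,\ \rho\pm\tau(u,v)\big)=\rho\pm\gamma\,\tau(u,v).$$
Monotonicity forces $\gamma\in[0,1]$. The proof has five steps.

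**FIRST STEP: quadrilaterals.** A *frame* is a quadruple $P=(P_1,\dots,P_4)\in\Omega^4$ whose base points are consecutive vertices of a quadrilateral. Any three linearly independent vectors of $\Omega$ can be completed to a frame by an arbitrarily small fourth vector. With indices modulo 4, put $S_i=P_i+P_{i+1}$, $\tau_i=\tau(P_i,P_{i+1})$ and
$$\sigma=\tau_1-\tau_2+\tau_3-\tau_4=[S_2]+[S_4]-[S_1]-[S_3]. \tag{2}$$

For small $h$ in the three-dimensional span of the frame, the vectors $P_i^h=P_i+(-1)^ih$ form a frame with the same $S_i$ and the same $\sigma$. Denote its spreads by $\tau_i^h$.

There are arbitrarily small $h,h'$ such that the boundaries of the quadrilaterals of $P$, $P^h$ and $P^{h'}$ have only the base points of the $S_i$ in common. Indeed, if $h$ avoids the planes $\operatorname{span}(P_i,P_{i+1})$, the first two boundaries meet in finitely many points. Any such point other than those four lies on the third boundary only if $h'$ belongs to one of finitely many affine planes.

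For such $h,h'$, call
$$R=3\sum_{i=1}^4\big([S_i]+[P_i]+[P_i^h]+[P_i^{h'}]\big)$$
a *reserve* of the frame. The claim is that, if $\rho\in\mathcal M$ and $\rho\ge R$, the following coefficients exist and satisfy
$$\gamma^\pm(\rho;P_1,P_2)=\gamma^\mp(\rho;P_2,P_3). \tag{3}$$

For $t\in\{-1,0,1\}^4$ set $\rho_t=\rho+\sum_it_i\tau_i$. The reserve ensures that all arguments of $m$ used below are non-negative measures. For each $b\in\{0,h,h'\}$, both $\rho_t$ and $\rho_t+\sigma$ lie between
$$\rho_t-\tau_2^b-\tau_4^b\qquad\text{and}\qquad\rho_t+\tau_1^b+\tau_3^b.$$
The same is then true of $m(\rho_t,\rho_t+\sigma)$. By Lemma 6(c), the null measure $m(\rho_t,\rho_t+\sigma)-\rho_t$ is supported on all three boundaries, hence on four points spanning a plane. Null measures on these points are multiples of $\sigma$, so
$$m(\rho_t,\rho_t+\sigma)=\rho_t+\gamma_t\sigma.$$

If $t'=t+e_j$, monotonicity gives $\tau_j+(\gamma_{t'}-\gamma_t)\sigma\succeq0$. The three spreads other than $\tau_j$ occur in $\sigma$ with both signs, so Lemma 7 gives $\gamma_{t'}=\gamma_t$. Thus $\gamma_t=\gamma$ is constant.

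The measure $\zeta=m(\rho,\rho+\tau_1)-\rho$ satisfies $0\preceq\zeta\preceq\tau_1$, so it is a null measure on the first side. The pair $(\rho,\rho+\tau_1)$ lies componentwise between the pairs $(\rho_t,\rho_t+\sigma)$ with $t=-e_3$ and $t=e_2+e_4$. Hence
$$-\tau_3+\gamma\sigma\preceq\zeta\preceq\tau_2+\tau_4+\gamma\sigma.$$
Lemma 7, applied on the first side, gives $\zeta=\gamma\tau_1$.

Likewise, $(\rho,\rho-\tau_2)$ lies between the pairs with $t=-e_1-e_3$ and $t=e_4$, which gives $m(\rho,\rho-\tau_2)=\rho-\gamma\tau_2$. This proves one identity in (3). The other follows from the frame $(P_3,P_2,P_1,P_4)$, which has the same reserve.

**SECOND STEP: one spread.** The claim is that there is $\theta\in[0,1]$ such that
$$m\big(\rho,\rho+\tau(u,v)\big)=\rho+\theta\,\tau(u,v) \tag{4}$$
whenever $u,v\in\Omega$ are linearly independent and $\rho\in\mathcal M$ is finitely supported with $\rho\ge30([u]+[v]+[u+v])$.

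Fix linearly independent $a_1,a_2,a_3\in\Omega$. Complete their three cyclic orderings to frames, and let $\kappa$ be the sum of their reserves. Let $\eta>0$ be small. If $\rho\ge\eta\kappa$, applying (3) around the triangle shows that the six numbers $\gamma^\pm(\rho;\eta a_i,\eta a_j)$, $i<j$, coincide. Call their value $\theta_\eta(\rho)$.

Suppose that $\rho$ and $\rho'=\rho+\tau'$ both dominate $\eta\kappa$, where $\tau'$ is a spread. Choose $\tau_0=\tau(\eta a_i,\eta a_j)$ not supported on the segment of $\tau'$. Comparing $m(\rho,\rho\pm\tau_0)$ with $m(\rho',\rho'\pm\tau_0)$ yields
$$0\preceq|\theta_\eta(\rho')-\theta_\eta(\rho)|\,\tau_0\preceq\tau'.$$
By Lemma 6(a), the two values are equal.

For finitely supported $\rho$, successive merges reduce $\rho-\eta\kappa$ to a single atom that does not depend on $\rho$. Therefore $\theta_\eta(\rho)=\theta_\eta$ is independent of such $\rho$. Fix a sequence $\eta\to0$ along which $\theta_\eta$ converges, and call the limit $\theta$.

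Now take $u,v,\rho$ as in the claim. Relabel the $a_i$ so that $v$ and $a_1$ are independent. Choose $w\in\Omega$ such that each of
$$(u,v,\eta w),\qquad(v,\eta w,\eta a_1),\qquad(\eta w,\eta a_1,\eta a_2)$$
is linearly independent. Complete them to frames by vectors of size $O(\eta)$, and choose $h,h'=O(\eta)$. Let $R_\eta$ be the sum of their reserves and $\eta\kappa$. Then
$$R_\eta\longrightarrow R_0=12[u]+27[v]+3[u+v].$$

Write $\rho=R_0+[u]+\rho_1$ with $\rho_1\ge0$. Put $\rho_\eta=R_\eta+[u_\eta]+\rho_1$, where $u_\eta\to u$ is chosen so that $\rho_\eta\in\mathcal M$. Three applications of (3) give
$$\gamma^+(\rho_\eta;u,v)=\gamma^-(\rho_\eta;\eta a_1,\eta a_2)=\theta_\eta.$$
Since $\rho_\eta\to\rho$, continuity proves (4).

From now on, let
$$D(\mu,\nu)=m(\mu,\nu)-(1-\theta)\mu-\theta\nu,$$
which is a null measure. The remaining steps use the following principle.

> **(S)** Suppose that a pair $p$ is obtained from $q^-$ by adding a spread along $I$ to one component, and that $q^+$ is obtained from $p$ by adding a spread along $J$ to one component. Suppose that $D(q^-)=D(q^+)=0$, and that $I=J$ or $I,J$ are as in Lemma 6(b). Then $D(p)$ is supported on $I\cup J$ and annihilates every convex function that is affine on both segments.

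Indeed, $0\preceq m(p)-m(q^-)\preceq m(q^+)-m(q^-)$, and the last measure is a non-negative combination of the two spreads. Lemma 6 applies, and $D(p)$ differs from $m(p)-m(q^-)$ by a multiple of the first spread.

**THIRD STEP: several spreads.** The claim is that $D(\mu,\nu)=0$ whenever
$$\mu=\kappa+\sum_{k=1}^r[u_k+v_k],\qquad \nu=\kappa+\sum_{k=1}^r\big([u_k]+[v_k]\big), \tag{5}$$
where $\kappa\ge0$ is finitely supported and each $u_k,v_k\in\Omega$ are independent.

First assume two additional conditions: the segments $I_k$ of the spreads $\tau_k=\tau(u_k,v_k)$ lie on distinct lines, and $\kappa\ge30([u_k]+[v_k]+[u_k+v_k])$ for each $k$. For disjoint $A,B\subset\{1,\dots,r\}$ put
$$p_{A,B}=\Big(\mu+\sum_{k\in B}\tau_k,\ \ \mu+\sum_{k\in A\cup B}\tau_k\Big).$$
Then $D(p_{A,B})=0$, by induction on $|A|$. The case $|A|=0$ is trivial and the case $|A|=1$ is (4). If $|A|\ge2$ and $k\in A$, apply (S) with $q^-=p_{A\setminus\{k\},B}$ and $q^+=p_{A\setminus\{k\},B\cup\{k\}}$. It shows that $D(p_{A,B})$ is supported on $I_k$. Two choices of $k$ leave at most one point, so $D(p_{A,B})=0$.

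The two conditions are now removed by approximation. Moving $\mu$ and $\nu$ slightly towards $(\mu+\nu)/2$ preserves the form (5). By continuity, one may therefore assume that, for some $\varepsilon>0$,
$$\kappa\ge\varepsilon\sum_k\big([u_k]+[v_k]+[u_k+v_k]\big).$$

Take an even $N\ge60/\varepsilon$ and let $E=\{-\frac{N-1}2,\dots,\frac{N-1}2\}$, with unit steps. This set is symmetric and omits zero, and $E+E$ has $2N-1$ elements. For small vectors $h_k$, replace each couple $(u_k,v_k)$ in (5) by the $N^2$ couples
$$N^{-2}(u_k+ih_k,\ v_k+jh_k),\qquad i,j\in E.$$
Within $\kappa$, replace $\varepsilon([u_k]+[v_k]+[u_k+v_k])$ by
$$\frac\varepsilon N\sum_{i\in E}\big([u_k+ih_k]+[v_k+ih_k]\big)+\frac\varepsilon{2N-1}\sum_{l\in E+E}[u_k+v_k+lh_k].$$
Masses and means are unchanged.

The domination condition now holds, because $\varepsilon/(2N-1)\ge30/N^2$. If $u_k,v_k,h_k$ are independent, the $N^2$ lines with index $k$ are distinct. For generic $h_k$ they also differ from the lines with other indices, since $i\ne0$. Letting $h_k\to0$ through such choices proves the claim.

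**FOURTH STEP: ordered pairs.** Let $\mu\preceq\nu$ be finitely supported in the interior of $\Delta$. By Strassen's theorem, $\nu$ is a sum of measures whose masses and barycenters are those of the atoms of $\mu$. Each of these is a sum of measures with the same barycenter and affinely independent support, namely multiples of extreme points of the corresponding polytope of measures. Hence
$$\mu=\kappa+\sum_k\Big[\sum_iv_{k,i}\Big],\qquad\nu=\kappa+\sum_k\sum_i[v_{k,i}],$$
where each group $(v_{k,i})_i$ consists of $r_k\ge2$ independent vectors of $\Omega$.

Proceed by induction on $\sum_k(r_k-2)$. The value zero is the third step. Otherwise, take a group $v_1,\dots,v_r$ with $r\ge3$ and base points $x_1,\dots,x_r$. Let $x_i^*$ be the base point of $\sum_{l\ne i}v_l$.

For $i\ne j$, obtain $q^-$ by merging $[v_i]$ and $[v_j]$ in $\nu$. Obtain $q^+$ by splitting $[\sum_lv_l]$ in $\mu$ into $[v_i]+[\sum_{l\ne i}v_l]$, after which $[v_i]$ joins the common part $\kappa$. The induction hypothesis applies to both pairs.

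The segments $[x_i,x_j]$ and $[x_i,x_i^*]$ share an endpoint and are not collinear. By (S), $D(\mu,\nu)$ is supported on their union. Varying $j$ confines it to $[x_i,x_i^*]$, and varying $i$ confines it to one point. Thus $D(\mu,\nu)=0$.

Contracting towards $c$ and using continuity extends this to all finitely supported pairs $\mu\preceq\nu$ in $\mathcal M$.

**FIFTH STEP: all pairs.** Take $c=0$, and write $\omega=\omega_\Delta$ and $\omega^s=\omega_{s\Delta}$. By density, it suffices to treat $\mu,\nu$ with finite supports in the interior of $s\Delta$, for some $s<1$, and with $\nu(\{0\})=0$.

Fix $s'\in(s,1)$ and $\varepsilon\in(0,1)$. Choose $N\ge1/\varepsilon$ with $s\le(1-1/N)s'$, and numbers $s'<s_1<\dots<s_N<1$.

Fix a finite sequence of merges leading from $\mu$ to $\delta_0$. For linear maps $A_1,\dots,A_N$ close to the identity, its image under $A_j$ leads from $A_{j\#}\mu$ to $\delta_0$ inside $s\Delta$. For generic $A_j$, merge segments with different $j$ lie on distinct lines, and none contains an atom of $\nu$.

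Call a *state* a pair
$$\mu'=\frac1N\sum_j\mu_j,\qquad \nu'=\varepsilon\omega+\frac{1-\varepsilon}N\sum_j\nu_j,$$
together with its decomposition. Here $\mu_j$ is a stage of the $j$-th merging sequence, and $\nu_j\in\mathcal M$ has finite support contained in $\operatorname{supp}\nu\cup\partial(s_j\Delta)$.

Let $d_j(y)$ be the dimension of the smallest face of $s_j\Delta$ containing $y$. The *rank* of a state is the number of merges still to be performed, plus
$$\sum_j\ \sum_{y\in\operatorname{supp}\nu_j}\big(2^{d_j(y)}-1\big).$$
Two operations lower the rank. One is performing the next merge in some $\mu_j$. The other is spreading a non-vertex atom of some $\nu_j$ to the endpoints of a chord of its smallest face. It is shown by induction on the rank that $D$ vanishes on every state.

If at most one $\mu_j$ differs from $\delta_0$, then
$$\mu'\preceq(1-1/N)\delta_0+\omega/N\preceq(1-\varepsilon)\delta_0+\varepsilon\omega\preceq\nu'.$$
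If at most one $\nu_j$ differs from $\omega^{s_j}$, then
$$\mu'\preceq\omega^s\preceq(1-1/N)\,\omega^{s'}+\delta_0/N\preceq\nu'.$$
In both cases the fourth step applies.

Otherwise, fix an available merge, along a segment $I\subset s\Delta$, and choose non-vertex atoms of two different laws $\nu_j$. They can be spread along chords $J$ and $J'$ that miss $I$ and have at most one common point. Indeed, chords in the boundaries $\partial(s_j\Delta)$ miss $I$ and are disjoint for different $j$. An atom of $\nu$ is not on $I$, so it admits an open set of chord directions missing $I$.

By (S) and the induction hypothesis, $D(\mu',\nu')$ is supported on $I\cup(J\cap J')$. Take an affine $g$ that is negative on $I$ and positive on $J$. By (S), $\int g_+\,dD(\mu',\nu')=0$, so the possible point of $J\cap J'$ carries no mass. Hence $D(\mu',\nu')$ is supported on $I$. A second available merge lies on a different line, and therefore $D(\mu',\nu')=0$.

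In particular, $D$ vanishes at $\big(N^{-1}\sum_jA_{j\#}\mu,\ \varepsilon\omega+(1-\varepsilon)\nu\big)$. Letting the $A_j$ tend to the identity, and then $\varepsilon\to0$, gives $D(\mu,\nu)=0$. ∎

**Proof of Theorem 2.** Mixtures clearly satisfy the assumptions. For the converse, first let $K=\Delta$. The case $n=2$ is Proposition 8.

For $n\ge3$, identify the first two arguments. By induction,
$$T(\mu,\mu,\mu_3,\dots,\mu_n)=w\mu+\sum_{i\ge3}w_i\mu_i.$$
If $w=0$, replace the first two arguments by $\delta_c$ and by $\omega_\Delta$. Both give the same value, and (A-2) concludes.

If $w>0$, fix $\mu_3,\dots,\mu_n$ and apply Proposition 8 to $w^{-1}(T-\sum_{i\ge3}w_i\mu_i)$. This gives
$$T=(w-t)\mu_1+t\mu_2+\sum_{i\ge3}w_i\mu_i,$$
where $t\in[0,w]$ may depend on $\mu_3,\dots,\mu_n$. Now identify the first and third arguments instead. By induction, the coefficient of $\mu_2$ is then a constant. Varying $\mu_2$ shows that $t$ equals this constant.

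For general $K$, assumptions (A-1) and (A-2), together with (1), show that $T$ maps $\mathcal M(\Delta,c)^n$ into $\mathcal M(\Delta,c)$ for each simplex $\Delta\subset K$ with $c$ in its interior. It is a mixture there. The weights do not depend on $\Delta$, since two such simplices contain a third. Density and (A-3) conclude. ∎

**Proof of Theorem 3.** If $\Psi$ is affine, $T_\Psi$ is the uniform mixture. Conversely, assume (A-2). Then $T_\Psi$ preserves each compact set $\mathcal M(\Delta,c)$, on which $\Psi$ is a homeomorphism onto its image. So $T_\Psi$ is continuous there. By Theorem 2 and symmetry,
$$\Psi\big(\tfrac12\mu+\tfrac12\nu\big)=\tfrac12\Psi\mu+\tfrac12\Psi\nu$$
on these sets. By density and continuity, $\Psi$ is affine on $\mathcal M$.

Let $\Lambda$ be its linear part. Since $c$ is interior, every finitely supported null measure on $K$ is a multiple of a difference of two laws in $\mathcal M$. Let $z_i$ be the vertices of a fixed $\Delta$, and let $\lambda_i(x)$ be the affine coordinates of $x$ with respect to them. The required kernel is
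$$k(x)=\Psi\omega_\Delta+\Lambda\Big(\delta_x-\sum_i\lambda_i(x)\delta_{z_i}\Big).$$

A half-line in the range would give $\mu\ne\nu$ such that $\mu+t(\nu-\mu)$ is a probability measure for all $t>0$. This is impossible. ∎

**Proof of Theorem 4.** Apply Theorem 3 to $\Theta-\delta_{c'}$, with values in the space of signed measures of zero mass under the Kantorovich norm. It follows that $\Theta$ is affine.

The smallest face of $\mathcal M$ containing $\mu$ consists of the laws dominated by a multiple of $\mu$. It is finite-dimensional exactly when $\mu$ has finite support $S$, and it is then the polytope $\mathcal M_S$ of laws supported in $S$. Hence $\Theta$ maps $\mathcal M_S$ onto a polytope $\mathcal M'_{S'}$, where $S'=\operatorname{supp}\Theta\mu$ is finite. The correspondence $S\mapsto S'$ is increasing, and every finite subset of $K'$ is contained in some $S'$.

Call $S$ *ample* if the prescribed mean remains interior to its convex hull after removing any one point. For all sufficiently large $S$, both $S$ and $S'$ are ample. The facets of $\mathcal M_S$ are then the distinct sets $\{\mu:\mu(\{x\})=0\}$, $x\in S$, and likewise for $S'$.

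An affine bijection matches facets and, up to positive factors, their defining functionals. Thus there are a bijection $\phi:S\to S'$ and numbers $a(x)>0$ such that
$$\Theta\mu(\{\phi(x)\})=a(x)\,\mu(\{x\}),\qquad\mu\in\mathcal M_S.$$
These data are unique, hence consistent as $S$ grows. They define a bijection $\phi:K\to K'$ and a positive function $a$ on $K$.

All the laws $\Theta\mu$ have the same mass and mean. Therefore $x\mapsto a(x)(1,\phi(x))$ integrates to zero against every finitely supported null measure, so it equals $A(1,x)$ for a matrix $A$. The same argument applied to $\phi^{-1}$ shows that $A$ is invertible. Taking $\mu=\delta_c$ gives $A(1,c)=(1,c')$. The formula for $\Theta$ extends to all laws by density.

If both sets are the orthant with unit means, $A$ preserves the cone $\{(w,x):w>0,\ x\ge0\}$. It therefore permutes and rescales the coordinates while preserving the first axis. Since it fixes $(1,\dots,1)$, it is a permutation of the attributes. ∎

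## References

Agueh, M. and Carlier, G. (2011). Barycenters in the Wasserstein space. *SIAM J. Math. Anal.* 43.

Aletti, G. and Bongiorno, E. G. (2026). Principal component analysis for zero-inflated probability measures via Lorenz curves. arXiv:2610.19874.

Artstein-Avidan, S., Florentin, D. I. and Milman, V. D. (2012). Order isomorphisms on convex functions in windows. In *Geometric Aspects of Functional Analysis*. arXiv:1510.03632.

Bertschinger, N. and Rauh, J. (2014). The Blackwell relation defines no lattice. *IEEE Int. Symp. Inf. Theory*.

Bhatia, R., Jain, T. and Lim, Y. (2019). On the Bures–Wasserstein distance between positive definite matrices. *Expo. Math.* 37.

Blackwell, D. (1953). Equivalent comparisons of experiments. *Ann. Math. Statist.* 24.

Bongiorno, E. G. and Goia, A. (2019). Describing the concentration of income populations by functional principal component analysis on Lorenz curves. *J. Multivariate Anal.* 170.

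De March, H. and Touzi, N. (2019). Irreducible convex paving for decomposition of multidimensional martingale transport plans. *Ann. Probab.* 47.

Epstein, L. G. and Tanny, S. M. (1980). Increasing generalized correlation: a definition and some economic consequences. *Canad. J. Econ.* 13.

Gachon, E., Bigot, J. and Cazelles, E. (2026). PCA of probability measures: sparse and dense sampling regimes. arXiv:2602.02190.

Genest, C. (1992). Vincentization revisited. *Ann. Statist.* 20.

Hallin, M. and Mordant, G. (2022). Center-outward multiple-output Lorenz curves and Gini indices: a measure transportation approach. arXiv:2211.10822.

Kolm, S.-C. (1977). Multidimensional egalitarianisms. *Quart. J. Econ.* 91.

Koshevoy, G. and Mosler, K. (1996). The Lorenz zonoid of a multivariate distribution. *J. Amer. Statist. Assoc.* 91.

Kubo, F. and Ando, T. (1980). Means of positive linear operators. *Math. Ann.* 246.

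McConway, K. J. (1981). Marginalization and linear opinion pools. *J. Amer. Statist. Assoc.* 76.

Müller, A. and Scarsini, M. (2006). Stochastic order relations and lattices of probability measures. *SIAM J. Optim.* 16.

Petersen, A. and Müller, H.-G. (2016). Functional data analysis for density functions by transformation to a Hilbert space. *Ann. Statist.* 44.

Strassen, V. (1965). The existence of probability measures with given marginals. *Ann. Math. Statist.* 36.

Wang, W., Slepčev, D., Basu, S., Ozolek, J. A. and Rohde, G. K. (2013). A linear optimal transportation framework for quantifying and visualizing variations in sets of images. *Int. J. Comput. Vis.* 101.
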